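# Aggregate first-order regret characterises projected gradient ascent

Claude

*Autonomous unpublished manuscript*

## Abstract

Players who run projected gradient ascent with equal step sizes have vanishing *aggregate* regret against every smooth tangent gradient field on the product of their action sets, although none of them observes the others [Ahu24]. We ask which other learning rules share this property, and show that there are essentially none. Suppose that two deterministic, uncoupled learners guarantee aggregate regret $T/(\ln T)^C$ over $T$ rounds, for a suitable absolute constant $C$. Then the rounds can be partitioned into threads such that, on every gradient sequence, both learners are close in time-average to projected gradient ascent run separately along each thread. The threads and their step sizes are common to both learners and independent of the gradients. We assume nothing about continuity, memory or running time.

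Conversely, all learners of this form have vanishing aggregate regret. The rate assumption cannot be dropped, as the conclusion fails at regret $T/\ln T$. As an application, we determine the limiting worst-case regret of such learners against every Lipschitz tangent vector field; it equals that of gradient ascent. In particular, with three or more pure actions, they have linear internal regret.

## 1 Introduction

We study whether a regret guarantee can identify the algorithm that attains it. Players $i=1,\dots,N$ choose actions $x_i^t$ from compact & convex sets $X_i$, and then observe their own utility gradients $g_i^t$. Ahunbay [Ahu24, Theorems 5.2 and B.1] shows that if they all use projected gradient ascent with step size $1/\sqrt T$, then for arbitrary bounded gradients,
$$\sum_{t=1}^T\sum_{i=1}^N\langle\nabla_i h(x^t),g_i^t\rangle\le O(\sqrt T). \tag{1}$$
Here $h:\times_iX_i\to\mathbb R$ is any function whose gradient is Lipschitz and tangent to its domain. Three considerations lead us to seek a converse.

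**Coordination without communication.** The function $h$ need not separate across players, so the deviation $\nabla_ih(x)$ may depend on actions which player $i$ never sees. Standard regret minimisers for such deviations compute a joint fixed point in every round. Gradient ascent needs no such coupling. We would like to know whether it is one of many rules with this ability.

**The role of equal step sizes.** The proof of (1) uses that all players follow the same update at the same speed. A richer rule, perhaps one with adaptive step sizes or a long memory, might conceivably remove the need for this agreement.

**Stronger guarantees.** [Ahu24, Section 8] asks whether the guarantees of gradient ascent can be combined with guarantees against non-gradient fields, such as those which define correlated equilibrium. A description of all uncoupled learners satisfying (1) would settle this for uncoupled learning.

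### 1.1 Our results & contributions

A *learner* is any deterministic rule mapping a player's own past gradients to their next action. The *aggregate regret* of several learners is the worst-case time-average of the left-hand side of (1), over normalised $h$.

Some variations of gradient ascent evidently keep this quantity small. For instance, the players may run one copy on even rounds and another, with a different step size, on odd rounds. More generally, a *schedule* partitions the rounds into *threads* and gives each thread a step size. It is *$\delta$-regular* if most rounds lie in threads with a small step size and a large total duration. A learner *$\delta$-follows* it if, on every gradient sequence, its play is within average distance $\delta$ of projected gradient ascent along the threads. Formal definitions are in Section 2. Our main result is that there are no further variations.

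**Theorem 1.1.** *Let the action sets be compact & convex with non-empty interior.*

1. *If $N$ learners $\delta$-follow the same $\delta$-regular schedule, their aggregate regret is $O(\delta)$, with a constant depending only on $X_1,\dots,X_N$.*
2. *There is an absolute constant $C$ with the following property. For all $X_1,X_2$ and $\delta>0$ there is $T_0$ such that, for $T\ge T_0$, any two learners on $X_1,X_2$ with aggregate regret at most $(\ln T)^{-C}$ both $\delta$-follow one $\delta$-regular schedule.*

The hypothesis of part 2 is much weaker than (1); for large $T$ it is implied by any bound $O(T^{1-c})$. From it we recover the additive update, the projection, and the equality of the step sizes. Together, the two parts also show that the guarantee for two players implies vanishing aggregate regret for any fixed number of players using these learners.

The theorem determines the regret against all other deviations. For a vector field $f$ on $X_1$, let
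$$\kappa(f)=\sup_\Gamma\frac{1}{\operatorname{length}(\Gamma)}\oint_\Gamma f,$$
where $\Gamma$ ranges over closed polygonal curves of positive length in $X_1$. Then $\kappa(f)\ge0$, with equality precisely for gradient fields.

**Theorem (6.1).** *For learners as in Theorem 1.1(2) and any Lipschitz tangent field $f$ on $X_1$, the worst-case time-average regret of the first learner against $f$ converges to $\kappa(f)$.*

So no uncoupled rule can keep (1) and improve on gradient ascent against even one such field, not even in the leading constant. On a simplex with at least three vertices, its internal regret is at least $T/(6\sqrt2)-o(T)$. This holds in fixed dimension, over arbitrarily long horizons, and with unlimited computation.

Finally, some rate assumption is necessary.

**Proposition (6.3).** *There are two learners on $[-1,1]$ with aggregate regret $O(1/\ln T)$ for which the conclusion of Theorem 1.1(2) fails.*

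### 1.2 Technical summary of main result & overview

For intuition, consider continuous gradient ascent $\dot y=g$ on the real line. If we feed it $g=\lambda(\varphi-y)$ for a signal $\varphi$, it outputs an exponentially weighted average of the past of $\varphi$. We apply the same feedback to an unknown learner, and call the resulting map $\varphi\mapsto y$ a *probe*. Testing two probes against quadratic functions $h$ shows that $\varphi\mapsto2y-\varphi$ nearly preserves inner products. Hence probes are nearly linear.

The first difficulty is to find *one* stochastic matrix $P$ which approximates the probe on *all* signals. Our errors are only inverse polylogarithmic, so we cannot read off its $T^2$ entries individually. We instead show that the probe depends, up to a small error, only on averages over a partition generated by polylogarithmically many bits. We then decode its action one bit at a time, averaging over random Boolean functions so that the errors add rather than double.

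The matrix $P$ defines a Markov chain which walks backwards through the rounds. The second difficulty is to split this chain into disjoint threads. The isometry property makes the chain nearly deterministic on a coarse scale. An entropy bound shows that its paths rarely merge; this is the step which fails at regret $T/\ln T$. Correlated sampling then produces the threads. Lastly, we use one learner to monitor the distance of the other from an arbitrary point, which identifies the update along each thread.

| Step | Location |
|---|---|
| Probes are nearly linear & isometric | Lemmas 3.1, 3.2 |
| One Markov chain describes both learners | Proposition 3.6 |
| The chain yields a schedule | Proposition 4.4 |
| The learners follow the schedule | Section 5 |
| Consequences & necessity of the assumptions | Section 6 |

### 1.3 Related work

The closest work is [Ahu24], which introduces the aggregate guarantee, building on the local deviations of [CDL+24]. Its version for general convex sets uses arguments of [AB25, CDL+25], and it has been applied to first-price auctions [AZL26]. Propositions 5.3 and 5.4 of [Ahu24] show that gradient ascent has linear regret against non-tangent or non-conservative fields. Soleymani, Farina and Jaillet [SFJ26] obtain such characterisations for mirror descent and follow-the-regularised-leader as well. These results fix an algorithm and determine its guarantees. We fix the guarantee and determine the algorithms, which to our knowledge has not been done. The idea of driving a learner around a loop, used in Theorem 6.1, is from [Ahu24, SFJ26].

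Hart and Mas-Colell [HM03] show that uncoupledness obstructs convergence to Nash equilibrium, for a class of smooth dynamics. Our learners are unrestricted in form, but see only their own gradients. Viewing learning dynamics as lossless input-output systems is due to Cheung and Piliouras [CP21].

Several tools are borrowed. Lemma 3.4 is an entropy increment argument as in [Tao06]. Lemma 3.5 is in the spirit of Farah's stability theorem for Boolean homomorphisms [Far98], and uses the self-correction of [BLR93]. Lemma 4.1 is the entropy method of [KV83, BDKY15], and Lemma 4.2 is from [KT02, Hol09]. Section 5 discretises Bénilan's uniqueness argument for integral solutions [Bén72]. We prove the versions we need.

## 2 Learners, Schedules & Aggregate Regret

Write $[T]=\{1,\dots,T\}$, $|\cdot|$ for the Euclidean norm, and $\Pi_X$ for projection onto $X$. Each $X_i\subseteq\mathbb R^{D_i}$, $D_i\geq 1$, is compact & convex. We translate it so that $0$ is an interior point; a simplex is considered within its affine hull. Following [Ahu24], a vector field $f$ on $X$ is **tangent** if $f(x)$ lies in the tangent cone to $X$ at every $x$, and a function $h$ is **tangential** if $\nabla h$ is tangent.

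**Definition 1.** A **learner** on $X_i$ with horizon $T$ is a sequence of maps $(g_i^1,\dots,g_i^{t-1})\mapsto x_i^t\in X_i$, $t\in[T]$, defined for all gradients of norm at most $1$. The **aggregate regret** of $N$ learners is
$$\sup_{g_1,\dots,g_N}\ \sup_h\ \frac1T\sum_{t=1}^T\sum_{i=1}^N\langle\nabla_ih(x^t),g_i^t\rangle,$$
where $h$ ranges over tangential functions on $\times_iX_i$ whose gradient is $1$-Lipschitz and has norm at most $1$.

This is the partially adversarial setting of [Ahu24], with utilities $\langle x_i,g_i\rangle$ and one further player who chooses the $g_i$. As learners are deterministic, we may define $g_i^t$ in terms of $x_i^t$. As they are uncoupled, we may define the input of one learner in terms of an entire run of another.

**Definition 2.** A **schedule** is a partition of $[T]$ into **threads** $\mathcal C$, each with a step size $\eta_{\mathcal C}>0$. A thread is **$\delta$-regular** if $\eta_{\mathcal C}\le\delta$ and $\eta_{\mathcal C}|\mathcal C|\ge1/\delta$. The schedule is $\delta$-regular if all but $\delta T$ rounds lie in such threads.

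**Definition 3.** A learner on $X$ **$\delta$-follows** a schedule if for every gradient sequence there exist $z^1,\dots,z^T\in X$ with $\frac1T\sum_t|x^t-z^t|\le\delta$, such that
$$z^{t'}=\Pi_X[z^t+\eta_{\mathcal C}\,g^t]$$
whenever $t<t'$ are consecutive rounds of a thread $\mathcal C$.

The starting point of each thread is unrestricted. It has to be, since it does not affect Theorem 1.1(1). That statement follows from the usual one-step estimate, as in [Ahu24, Theorem B.1].

**Lemma 2.1.** *Let $f$ be tangent and $L$-Lipschitz on $X$, let $z\in X$ and $z^+=\Pi_X[z+\eta g]$. Then*
$$\langle f(z),g\rangle\le\frac1\eta\int_{[z,z^+]}f+2L\eta|g|^2.$$

*Proof.* The vector $n=z+\eta g-z^+$ is normal to $X$ at $z^+$, and $|n|,|z^+-z|\le\eta|g|$. Thus $\langle f(z),n\rangle\le\langle f(z)-f(z^+),n\rangle\le L\eta^2|g|^2$. Moreover, $\langle f(z),z^+-z\rangle$ is within $L\eta^2|g|^2$ of the line integral. ∎

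*Proof of Theorem 1.1(1).* Replacing each $x_i$ by $z_i$, and discarding the irregular threads, changes the total regret by $O(\delta T)$. Along a regular thread, $(z_1,\dots,z_N)$ performs projected gradient ascent on the product set. By Lemma 2.1 with $f=\nabla h$, the thread contributes at most $O(1/\eta_{\mathcal C}+\eta_{\mathcal C}|\mathcal C|)=O(\delta|\mathcal C|)$. ∎

**Conventions for Sections 3–5.** Fix $X_1,X_2$ and a sequence of horizons $T\to\infty$, each with two learners of aggregate regret at most $\epsilon=(\ln T)^{-C}$. It suffices to prove, for each $\delta$, that the conclusion of Theorem 1.1(2) holds eventually along any such sequence. Put $b=\lceil\ln T\rceil$.

A **signal** is a function $[T]\to[-1,1]$. For functions on $[T]$, the mean $\mathbb E$, the inner product $(\cdot,\cdot)$ and the norms $\|\cdot\|_p$ refer to the uniform probability distribution. For a signed measure $\pi$ on $[T]$ we write $|\pi|_1=\sum_s|\pi(s)|$. All estimates are uniform over signals and gradient sequences.

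A quantity is **negligible** if it is $O(\epsilon^cb^{c'})$ for absolute constants $c,c'>0$ which do not depend on $C$. We write $\varphi\approx\psi$ if $\|\varphi-\psi\|_2$ is negligible, and $\varphi\lesssim\psi$ if $\|(\varphi-\psi)_+\|_2$ is. For bounded functions one may equivalently use $\|\cdot\|_1$. Only finitely many pairs $(c,c')$ occur below. We fix $C$ large enough that every negligible quantity which occurs is $O(b^{-1000})$. No exponent has been optimised.

## 3 From Aggregate Regret to a Markov Chain on the Rounds

### 3.1 Probes & their calculus

We use a slow rate $\lambda=b^{30}$ and a fast rate $\mu=b^{830}$. Let $q=\lambda/\mu=b^{-800}$ and $\rho=1/(4\mu)$. For large $T$, the segment $I=[-\rho,\rho]e_1$ lies in the interior of each action set.

**Definition 4.** Given a signal $\varphi$ and a rate $\nu\in\{\lambda,\mu\}$, run learner $i$ as follows. Define $y(t)\in[-1,1]$ by $\Pi_I[x_i^t]=\rho y(t)e_1$, and reveal
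$$g_i^t=\rho\nu\big(\varphi(t)-y(t)\big)e_1+\frac{\Pi_I[x_i^t]-x_i^t}{2\operatorname{diam}X_i}. \tag{2}$$
The **probe** $F_{i,\nu}$ is the map $\varphi\mapsto y$.

Note that $|g_i^t|\le1$. A probe maps signals to signals, and $y(t)$ depends only on $\varphi(1),\dots,\varphi(t-1)$. It need not be linear or continuous.

**Lemma 3.1.** *In every run of a probe, $\operatorname{dist}(x_i^t,I)\approx0$. Moreover, $F_{1,\nu}\varphi\approx F_{2,\nu}\varphi$, and each probe $U=F_{i,\nu}$ satisfies*
$$\mathbb E\,U\varphi\approx\mathbb E\varphi,\qquad(2U\varphi-\varphi,\,2U\psi-\psi)\approx(\varphi,\psi). \tag{3}$$
*In particular,*
$$(U\varphi,\ \varphi-U\varphi)\approx0. \tag{4}$$

*Proof.* The function $-\frac12\operatorname{dist}(x_i,I)^2$ has the tangent gradient $\Pi_I[x_i]-x_i$. Its inner product with the first term of (2) is non-negative. Indeed, its first coordinate is negative only if $y=1$, and positive only if $y=-1$. The regret bound therefore gives $\mathbb E\operatorname{dist}(x_i^t,I)^2=O(\epsilon)$.

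Fix smooth functions $\chi_i:X_i\to[0,1]$ which equal $1$ near $0$ and vanish near the boundary. For $Q(y,z)\in\{y,\ yz,\ (y-z)^2\}$, let
$$h(x_1,x_2)=\chi_1(x_1)\chi_2(x_2)\,Q(x_{11}/\rho,\ x_{21}/\rho),$$
where $x_{i1}$ is the first coordinate of $x_i$. Both $h$ and $-h$ are tangential. Their gradients have norm and Lipschitz constant $O(\rho^{-2})$.

Apply the regret bound to the runs $y=F_{1,\nu}\varphi$ and $z=F_{2,\nu}\psi$. By the first claim, we may at negligible cost replace each $x_i^t$ by $\Pi_I[x_i^t]$ and drop the second term of (2). This gives
$$\mathbb E\big[\partial_1Q(y,z)(\varphi-y)+\partial_2Q(y,z)(\psi-z)\big]\approx0.$$
With $Q=(y-z)^2$ and $\psi=\varphi$, we get $y\approx z$. With $Q=y$, we get the first part of (3). With $Q=yz$, we get $(2y-\varphi,2z-\psi)\approx(\varphi,\psi)$, and hence the second part. Taking $\psi=\varphi$ in (3) gives (4). ∎

From now on, $R=F_{1,\lambda}$ and $F=F_{1,\mu}$, and $F^k$ denotes the $k$-fold composition. If $y=R\varphi$, then $\lambda(\varphi-y)=\mu(q\varphi+(1-q)y-y)$. So, by induction on $t$, the run defining $y$ is also a run of the fast probe, and we have the exact identity
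$$y=F\big(q\varphi+(1-q)y\big). \tag{5}$$

**Lemma 3.2.** *Let $U=R$, or $U=F^k$ with $k\le b/q$. Then, for all signals:*

(a) *$\mathbb E\,U\varphi\approx\mathbb E\varphi$ and $\|U\varphi-U\psi\|_2\lesssim\|\varphi-\psi\|_2$.*

(b) *$U(\sum_ja_j\varphi_j)\approx\sum_ja_jU\varphi_j$ whenever $\sum_j|a_j|\le1$, uniformly in the number of terms.*

(c) *If $a_0+\sum_{j=1}^3a_j\varphi_j\ge0$ pointwise and all $|a_j|\le3$, then $a_0+\sum_{j=1}^3a_jU\varphi_j\gtrsim0$.*

*Proof.* First let $U$ be a single probe, and write $\hat U\varphi=2U\varphi-\varphi$. Expanding squares and using (3) gives
$$\|\hat U\varphi-\hat U\psi\|_2^2\approx\|\varphi-\psi\|_2^2,\qquad\Big\|\hat U\Big(\sum_ja_j\varphi_j\Big)-\sum_ja_j\hat U\varphi_j\Big\|_2^2\approx0.$$
In each expansion, the absolute values of the coefficients sum to at most $4$. This proves (a) and (b) for a single probe. By (a), a further application of $F$ increases an existing error only by a negligible additive amount. So (a) and (b) extend to $F^k$ by induction.

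For (c), note that $U1\le1$ has mean $\approx1$, so $U1\approx1$. The signal $\psi=(a_0+\sum_ja_j\varphi_j)/12$ takes values in $[0,1]$. Applying (b) twice,
$$\tfrac1{12}\Big(a_0+\sum_ja_jU\varphi_j\Big)\approx U\psi\approx\tfrac12U(2\psi-1)+\tfrac12\ge0.\qquad∎$$

### 3.2 Sharp bits & decoding

Let $p_k=q(1-q)^{k-1}$ for $1\le k\le b/q$. Sums weighted by $p_k$ run over this range. Call $u:[T]\to\{\pm1\}$ **sharp** if
$$\sum_kp_k\big\|1-|F^ku|\big\|_1\le b^{-130}.$$
That is, iterating the fast probe typically keeps $u$ nearly Boolean. Most level sets of outputs of the slow probe have this property.

**Lemma 3.3.** *Let $y=R\varphi$. Let $u_\theta$ equal $1$ where $y>\theta$ and $-1$ elsewhere. Then $u_\theta$ is sharp for all $\theta\in[-1,1]$ outside a set of measure $O(b^{-130})$.*

*Proof.* Fix $U=F^k$ with $k\le b/q$, and set $B(\psi,\psi')=(\psi,\psi')-(U\psi,U\psi')$.

By (5) and Lemma 3.2(a), $\|F^ly-F^{l+1}y\|_2\lesssim2q$ for $0\le l<k$. By (4), $\|\psi\|_2^2-\|F\psi\|_2^2\approx\|\psi-F\psi\|_2^2$ for every signal $\psi$. Telescoping,
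$$B(y,y)\lesssim4kq^2\le4b^{-799}.$$

For $\theta\le\theta'$ we have $u_\theta u_{\theta'}=1-u_\theta+u_{\theta'}$. Since $U$ nearly preserves means,
$$B(u_\theta,u_{\theta'})\approx\mathbb E\big[(1-Uu_\theta)(1+Uu_{\theta'})\big]\ge0.$$
Also, $y=\frac12\int_{-1}^1u_\theta\,d\theta$ is a finite convex combination. Lemma 3.2(b) thus gives $B(y,y)\approx\frac14\iint B(u_\theta,u_{\theta'})\,d\theta\,d\theta'$. Restricting the integral to a strip of width $\omega=b^{-520}$, we obtain
$$\frac1\omega\int_0^\omega\!\int_{-1}^{1-\omega}B(u_\theta,u_{\theta+\sigma})\,d\theta\,d\sigma\le O(b^{-279}).$$

Now $B(u_\theta,u_\theta)\lesssim B(u_\theta,u_{\theta+\sigma})+2\|u_\theta-u_{\theta+\sigma}\|_2$, and $\int\|u_\theta-u_{\theta+\sigma}\|_2^2\,d\theta\le4\sigma$. Hence
$$\int_{-1}^1B(u_\theta,u_\theta)\,d\theta=O(b^{-279}+\sqrt\omega)=O(b^{-260}).$$
Finally, $\|1-|Uu_\theta|\|_1\le1-\|Uu_\theta\|_2^2=B(u_\theta,u_\theta)$. Sum with weights $p_k$ and apply Markov's inequality. ∎

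**Lemma 3.4.** *There are sharp $u_1,\dots,u_m$ with $m\le b^{85}$ such that*
$$\|R\varphi-R\mathsf E\varphi\|_2=O(b^{-42})$$
*for every signal $\varphi$, where $\mathsf E$ is conditional expectation given $(u_1,\dots,u_m)$.*

*Proof.* Keep adding a sharp function to the list as long as one has conditional entropy above $b^{-84}$ given those already chosen. The joint entropy is at most $\ln T$, so this stops with $m\le b^{85}$.

The entropy of a bit of bias $p$ is at least $2p(1-p)$. So at the end, every sharp $u$ has $\|u-\mathsf Eu\|_1\le2b^{-84}$. Integrating over level sets and using Lemma 3.3, we get $\|R\psi-\mathsf ER\psi\|_1=O(b^{-84})$ for every signal $\psi$.

Take $\psi=(\varphi-\mathsf E\varphi)/2$. As $\mathsf E\psi=0$, (4) gives
$$\|R\psi\|_2^2\approx(R\psi,\psi)=(R\psi-\mathsf ER\psi,\psi)=O(b^{-84}).$$
We conclude by Lemma 3.2(b). ∎

Write $u=(u_1,\dots,u_m)$. The next lemma shows that $F^k$ acts on *all* functions of $u$ by substitution, with an error linear in $m$.

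**Lemma 3.5.** *Let $U=F^k$ with $k\le b/q$, and let $\beta_l=\operatorname{sign}(Uu_l)\in\{\pm1\}$, with ties broken arbitrarily. For every $\Psi:\{\pm1\}^m\to[-1,1]$,*
$$\|U(\Psi(u))-\Psi(\beta)\|_1\lesssim2\sum_{l=1}^m\big\|1-|Uu_l|\big\|_1.$$

*Proof.* We begin with random functions. For a uniformly random $\Psi:\{\pm1\}^l\to\{\pm1\}$, applied to the first $l$ coordinates, define
$$e_l(t)=\mathbb E_\Psi\big|U(\Psi(u))(t)-\Psi(\beta(t))\big|.$$
Then $e_0\approx0$. For $l\ge1$, let $\Psi^+$ and $\Psi^-$ be the restrictions of $\Psi$ with last argument $+1$ and $-1$. Pointwise, $|\Psi(u)-\Psi^\pm(u)|\le1\mp u_l$. By Lemma 3.2(c),
$$|U(\Psi(u))-U(\Psi^\pm(u))|\lesssim1\mp Uu_l.$$
At round $t$, use this with the sign $\beta_l(t)$. That sign does not depend on $\Psi$, so the corresponding restriction is a uniformly random function of $l-1$ bits. Its value at $\beta(t)$ is $\Psi(\beta(t))$. Therefore
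$$e_l\lesssim e_{l-1}+1-|Uu_l|,\qquad\text{and so}\qquad\|e_m\|_1\lesssim\sum_l\big\|1-|Uu_l|\big\|_1.$$

Now fix a $\pm1$-valued $\Psi$. Write $\Psi=\Psi'\Psi''$, where each factor is uniformly random. For each of the four pairs of signs $s',s''$, we have pointwise
$$|\Psi(u)-s's''|\le\big(1-s'\Psi'(u)\big)+\big(1-s''\Psi''(u)\big).$$
Pass these inequalities through $U$ by Lemma 3.2(c). At round $t$, select $s'=\Psi'(\beta(t))$ and $s''=\Psi''(\beta(t))$. Since $1-sv=|v-s|$ for a sign $s$ and $v\in[-1,1]$, we obtain
$$|U(\Psi(u))-\Psi(\beta)|\lesssim|U(\Psi'(u))-\Psi'(\beta)|+|U(\Psi''(u))-\Psi''(\beta)|.$$
Averaging over $\Psi'$ and $t$ gives the bound $2\|e_m\|_1$. A general $\Psi$ is a convex combination of $\pm1$-valued functions, so Lemma 3.2(b) completes the proof. ∎

### 3.3 The chain

For a run $(x^t,g^t)$ of either learner, and a point $p$ of its action set, write
$$V_p(t)=\tfrac12|x^t-p|^2,\qquad\dot V_p(t)=\langle x^t-p,g^t\rangle.$$

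**Proposition 3.6.** *There is a doubly stochastic $T\times T$ matrix $P$ with the following properties. Let $(t_k)_{k\ge0}$ be its Markov chain, with $t_0$ uniform.*

(P1) *$\Pr[t_1\ge t_0]=O(b^{-41})$.*

(P2) *$|(P\varphi,\varphi-P\varphi)|=O(b^{-41})$ for every signal $\varphi$.*

(P3) *$\|(V_p-PV_p-P\dot V_p/\lambda)_+\|_1=O(b^{-41})$ for every run of either learner and every $p$.*

*Proof.* We first construct $P$ such that
$$\|R\varphi-P\varphi\|_1=O(b^{-42})\quad\text{for every signal }\varphi. \tag{6}$$
For $s\in\{\pm1\}^m$, let $\pi_s$ be the uniform distribution on $\{t:u(t)=s\}$, or on $[T]$ if this set is empty. Let $\beta^k$ be the sign vector of Lemma 3.5 for $F^k$. Let row $t$ of a stochastic matrix $P_0$ be $\sum_kp_k\pi_{\beta^k(t)}$, with the missing mass, at most $e^{-b}$, placed arbitrarily.

Given $\varphi$, put $\Psi(s)=\int\varphi\,d\pi_s$, so that $\mathsf E\varphi=\Psi(u)$. Iterating (5) with Lemma 3.2(b),
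$$\Big\|R\mathsf E\varphi-\sum_kp_kF^k(\Psi(u))\Big\|_1\lesssim e^{-b}.$$
By Lemma 3.5 and sharpness, replacing each $F^k(\Psi(u))$ by $\Psi(\beta^k)$ costs $O(mb^{-130})=O(b^{-45})$. With Lemma 3.4, this proves (6) for $P_0$.

Let $c(s)$ be the column sums of $P_0$. Then $(c-1,\varphi)=\mathbb EP_0\varphi-\mathbb E\varphi=O(b^{-42})$ for all signals, so $\|c-1\|_1=O(b^{-42})$. Divide each column with $c(s)>1$ by $c(s)$. Then add the non-negative rank-one matrix which fills the row and column deficits. The result $P$ is doubly stochastic. Its entries differ from those of $P_0$ by $O(Tb^{-42})$ in total, so (6) holds.

Property (P2) follows from (4) and (6).

For (P1), partition the integers into the dyadic intervals of one fixed length, and give these independent uniform signs. Let $\varphi$ equal the sign on the right half of each interval, and $0$ on the left half. Let $\psi$ equal the sign on the left half, and $0$ on the right half. Since $R\varphi(t)$ depends only on earlier values of $\varphi$, the expectation of $(\psi,R\varphi)$ is zero. The expectation of $(\psi,P\varphi)$ is the probability that $t_0$ and $t_1$ lie respectively in the left and right halves of one interval. By (6), this probability is $O(b^{-42})$.

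Summing over the $O(b)$ dyadic lengths bounds $\Pr[t_1>t_0]$. Taking $\varphi=\psi$ to be independent signs on single rounds bounds $\Pr[t_1=t_0]$ in the same way.

For (P3), note that (6) holds for the slow probes of both learners. By symmetry, we may thus consider a run of learner 1. Let $d=\operatorname{diam}X_1$ and $\Lambda=d^2+d$. Then $\varphi=(V_p+\dot V_p/\lambda)/\Lambda$ is a signal; let $z=F_{2,\lambda}\varphi$. Consider
$$h(x_1,x_2)=-\frac{\chi_2(x_2)}2\Big(\frac{|x_1-p|^2}{2\Lambda}-\frac{x_{21}}\rho\Big)_+^2.$$
Here $\nabla_1h$ is a non-negative multiple of $p-x_1$, and $\nabla_2h$ vanishes when $x_2$ is on the boundary. So $h$ is tangential, and its gradient has norm and Lipschitz constant $O(\rho^{-2})$. Replacing $x_2^t$ by $\Pi_I[x_2^t]$ as in Lemma 3.1, the regret bound reads
$$\mathbb E\Big[\Big(\frac{V_p}\Lambda-z\Big)_+\Big(\lambda(\varphi-z)-\frac{\dot V_p}\Lambda\Big)\Big]=\lambda\,\mathbb E\Big(\frac{V_p}\Lambda-z\Big)_+^2\lesssim0.$$
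Thus $V_p\lesssim\Lambda z$, and (6) gives (P3). ∎

## 4 From the Markov Chain to a Schedule

This section uses only (P1) and (P2). Let $M_n=\frac1n\sum_{k=1}^nP^k$. We work at two scales on either side of $\lambda$, namely $r=b^{29}$ and $K=b^{33}$.

### 4.1 The chain is nearly deterministic

**Lemma 4.1.** *For $i\le n$,*
$$\mathbb E\,|M_n(t_0,\cdot)-M_n(t_i,\cdot)|_1=O\big(\sqrt{ib/n}\big).$$
*The same bound holds for the columns $M_n(\cdot,t_0)$ and $M_n(\cdot,t_i)$.*

*Proof.* Let $H_k$ be the conditional entropy of $t_k$ given $t_0$. Then $H_{i+k}-H_k$ is the conditional mutual information of $t_i$ and $t_{i+k}$ given $t_0$. For $i=1$ this is non-increasing in $k$, by data processing. So $H_k$ is concave, with $H_0=0$ and $H_k\le b$. It follows that $H_{i+k}-H_k\le ib/(i+k)$. By Pinsker's inequality,
$$\mathbb E\,|P^k(t_i,\cdot)-P^{i+k}(t_0,\cdot)|_1\le\sqrt{2ib/k}.$$
Average over $k\in[n]$, and note that the rows of $P^iM_n$ and $M_n$ differ by at most $2i/n$. For columns, apply this to the reversed chain, whose matrix is $P^\top$. ∎

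**Lemma 4.2** (correlated sampling). *Given probability distributions $(\pi_t)_{t\in[T]}$ on $[T]$, there are jointly distributed $Y(t)\sim\pi_t$ such that, for all $s,t$,*
$$\tfrac12|\pi_s-\pi_t|_1\le\Pr[Y(s)\ne Y(t)]\le|\pi_s-\pi_t|_1.$$

*Proof.* Draw independent uniform points $(a_l,v_l)\in[T]\times[0,1]$. Let $Y(t)=a_l$ for the first $l$ with $v_l<\pi_t(a_l)$. If $\Delta=\frac12|\pi_s-\pi_t|_1$, then $s$ and $t$ select the same index with probability $(1-\Delta)/(1+\Delta)\ge1-2\Delta$. The lower bound holds for every coupling. ∎

Let $(t'_k)$ be a second copy of the chain with $t'_0=t_0$, independent of the first given $t_0$.

**Lemma 4.3.** (a) *For $n\ge r$ and $k\le K$,*
$$\mathbb E\,|M_n(t_k,\cdot)-P^kM_n(t_0,\cdot)|_1\le\mathbb E\,|M_n(t_k,\cdot)-M_n(t'_k,\cdot)|_1=O(b^{-4}).$$

(b) *If $k+r\le k'\le K$, then $\Pr[t'_{k'}\ge t_k]=O(b^{-4})$.*

*Proof.* The first inequality in (a) is Jensen's. For the second, apply Lemma 4.2 to the rows of $M_n$, independently of the chains. Give each possible value of $Y$ an independent uniform sign, and let $\varphi(t)$ be the sign of $Y(t)$. Then
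$$\mathbb E\,|M_n(t_k,\cdot)-M_n(t'_k,\cdot)|_1\le2\Pr[Y(t_k)\ne Y(t'_k)]=2\,\mathbb E_\varphi\big[1-\|P^k\varphi\|_2^2\big].$$
Let $j=b^{20}$ and $\psi=M_j\varphi$. By Lemmas 4.1 and 4.2,
$$\mathbb E_\varphi\|\varphi-\psi\|_1\le\max_{i\le j}\Pr[Y(t_0)\ne Y(t_i)]=O\big(\sqrt{jb/r}\big)=O(b^{-4}).$$
For every $l$ we have $\|P^l\psi-P^{l+1}\psi\|_\infty\le2/j$. So (P2) gives
$$\|P^l\psi\|_2^2-\|P^{l+1}\psi\|_2^2\le4/j^2+O(b^{-41}).$$
Summing over $l<k$, we get $\|\psi\|_2^2-\|P^k\psi\|_2^2=O(b^{-7})$. Since $\|\varphi\|_2=1$, it follows that $1-\|P^k\varphi\|_2^2\le4\|\varphi-\psi\|_1+O(b^{-7})$. This proves (a).

For (b), by (P1) both chains decrease strictly during their first $K$ steps, except with probability $O(b^{-8})$. Therefore
$$\Pr[t'_{k'}\ge t_k]\le\mathbb E\,M_r(t'_k,[t_k,T])+O(b^{-8})\le\mathbb E\,M_r(t_k,[t_k,T])+O(b^{-4}),$$
where the last step uses (a). By (P1), the final expectation is $O(b^{-8})$. ∎

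### 4.2 Constructing the threads

Given a schedule, let $\mathcal C(t)$ be the thread of $t$ and $\eta(t)$ its step size. The *predecessors* of $t$ are the earlier rounds of $\mathcal C(t)$, counted backwards from $t$. For $\tau>0$, let $W_\tau(t,\cdot)$ put mass $\eta(t)/\tau$ on each of the first $\lfloor\tau/\eta(t)\rfloor$ predecessors of $t$ which exist.

**Proposition 4.4.** *There is a schedule such that, for uniform $t$, $\eta(t)\to0$ and $\eta(t)|\mathcal C(t)|\to\infty$ in probability. Moreover, for every fixed $\tau>0$,*
$$\mathbb E\,|M_{\lfloor\tau\lambda\rfloor}(t,\cdot)-W_\tau(t,\cdot)|_1=o(1). \tag{7}$$

*Proof.* We first construct a random schedule. Let $G=\sum_{k=1}^KP^k$. Apply Lemma 4.2 to the columns $G(\cdot,t)/K$, obtaining an *anchor* $A(t)$ for each round. Round $\ln G(A(t),t)$ down to a grid of spacing $b^{-1/2}$, which has an independent uniform shift. Call the result $\ln w(t)$. The threads are the level sets of $t\mapsto(A(t),w(t))$, with step sizes $\eta(t)=w(t)/\lambda$. Writing $\zeta=2b^{-1/2}$, we have
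$$w(t)\le G(A(t),s)\le(1+\zeta)w(t)\quad\text{for all }s\in\mathcal C(t). \tag{8}$$

Fix $\tau$, on which constants may now depend, and let $n=\lfloor\tau\lambda\rfloor$. For large $T$, $r\le n\le K$. Independently of the schedule, draw $t$ uniformly and $s\sim M_n(t,\cdot)$. Put $a=A(t)$. Then $(a,t,s)$ has the law of $(t_0,t_k,t_{k+i})$, where $k\in[K]$ and $i\in[n]$ are uniform and independent. We make three observations.

*(i) With probability $1-o(1)$, $s$ is a predecessor of $t$.* By (P1), $s<t$ with probability $1-o(1)$. By Lemma 4.1,
$$\tfrac1K\,\mathbb E\,|G(\cdot,s)-G(\cdot,t)|_1=O\big(\sqrt{nb/K}\big)=O(1/b).$$
This bounds both $\Pr[A(s)\ne a]$ and $\mathbb E\,|G(a,s)/G(a,t)-1|$. So with probability $1-o(1)$, the anchors agree and the two logarithms differ by at most $b^{-3/4}$. The shifted grid then separates them with probability at most $b^{-1/4}$.

*(ii) With probability $1-o(1)$, $G(a,[s,t))\le(1+\zeta)n$.* Conditionally on $k$, $i$ and the first chain,
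$$G\big(t_0,[t_{k+i},t_k)\big)=\sum_{k'=1}^K\Pr\big[t_{k+i}\le t'_{k'}<t_k\big].$$
At most $n+2r$ terms have $k-r<k'<k+n+r$. Each other term has expectation $O(b^{-4})$ by Lemma 4.3(b), applied with the two chains exchanged when $k'\le k-r$. Hence the expected excess over $n+2r$ is $O(Kb^{-4})=O(n/b)$. Since also $r=O(n/b)$, the claim follows from Markov's inequality.

*(iii) $\mathbb E\sum_{s'}\big(M_n(t,s')-G(a,s')/n\big)_+=o(1)$.* With probability $1-o(1)$ we have $k\le K-n$. In that case $G/n\ge P^kM_n$ entrywise, and Lemma 4.3(a) applies.

Let $m(t)=n/w(t)$. Let $\mathcal N(t)$ consist of the first $\lfloor(1+\zeta)m(t)\rfloor$ predecessors of $t$ which exist. By (i), (ii) and the lower bound in (8), $s\in\mathcal N(t)$ with probability $1-o(1)$. By (iii) and the upper bound in (8), it follows that
$$\mathbb E\sum_{s'\in\mathcal N(t)}\min\Big\{M_n(t,s'),\ \frac{1+\zeta}{m(t)}\Big\}=1-o(1). \tag{9}$$
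The sum in (9) is at most $1$, so it exceeds $1/2$ with probability $1-o(1)$. On this event, $(1+\zeta)m(t)\ge1$ and $|\mathcal C(t)|\ge m(t)/(2+2\zeta)$. As $\eta(t)m(t)=n/\lambda$, these imply $\eta(t)\le2\tau$ and $\eta(t)|\mathcal C(t)|\ge\tau/3$ for large $T$. The schedule does not depend on $\tau$, so both convergence statements follow.

Next, the measure with mass $(1+\zeta)/m(t)$ on each point of $\mathcal N(t)$ is within $o(1)+O(\eta(t)/\tau)$ of $W_\tau(t,\cdot)$. So by (9), the overlap of $M_n(t,\cdot)$ and $W_\tau(t,\cdot)$ has expectation $1-o(1)$. Both measures have mass at most $1$, which gives (7) in expectation over the schedule.

Finally, enumerate the positive rationals as $\tau_1,\tau_2,\dots$. Add the errors in (7) for $\tau_l$, with weights $2^{-l}$, to $\mathbb E_t\min\{1,\eta(t)+1/(\eta(t)|\mathcal C(t)|)\}$. The total has expectation $o(1)$. Fix a schedule for which it is at most its expectation. Then (7) holds for all rational $\tau$. It extends to real $\tau$, because replacing $\tau$ by a nearby $\tau'$ changes the rows of either matrix by $O(|\tau-\tau'|/\tau)+o(1)$ on average. ∎

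## 5 From the Schedule to Projected Gradient Ascent

Fix the schedule of Proposition 4.4. Consider any run of either learner, on an action set $X$ of diameter $d$. In this section, constants in $O(\cdot)$ depend only on the action sets, while $o(1)$ terms may also depend on the fixed parameters $\tau,\sigma,\delta$.

Let $S_\tau t$ be the $\lfloor\tau/\eta(t)\rfloor$-th predecessor of $t$, where $t$ is its own $0$-th predecessor. If it exists, define
$$e_\tau(t)=\max_{p\in X}\big(V_p(t)-V_p(S_\tau t)-\tau W_\tau\dot V_p(t)\big)_+, \tag{10}$$
and otherwise let $e_\tau(t)=0$. This measures the failure of the usual distance inequality for gradient ascent over a window of duration $\tau$.

**Lemma 5.1.** *For every fixed $\tau>0$, $\|e_\tau\|_1=o(1)$, uniformly over runs.*

*Proof.* Fix $p$ and let $n=\lfloor\tau\lambda\rfloor$. Iterating (P3),
$$\big\|\big(V_p-P^nV_p-\tfrac n\lambda M_n\dot V_p\big)_+\big\|_1=O(nb^{-41})=o(1).$$
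By (7), we may replace $\frac n\lambda M_n$ by $\tau W_\tau$.

It remains to replace $P^n$ by the operator $(S_\tau\varphi)(t)=\varphi(S_\tau t)$, taken to be $0$ where $S_\tau t$ does not exist. This operator contracts $\|\cdot\|_1$, as $t\mapsto S_\tau t$ is injective.

Since $V_p-PV_p$ has mean zero, (P3) gives $\|V_p-PV_p\|_1=O(1/\lambda)$. Fix $\sigma>0$ and let $n'=\lfloor\sigma\lambda\rfloor$. Then
$$\|V_p-M_{n'}V_p\|_1=O(\sigma),\qquad\|V_p-W_\sigma V_p\|_1=O(\sigma)+o(1).$$
Now $n'P^nM_{n'}=(n+n')M_{n+n'}-nM_n$. Similarly, row $t$ of $\sigma S_\tau W_\sigma$ agrees with row $t$ of $(\tau+\sigma)W_{\tau+\sigma}-\tau W_\tau$, up to one atom of mass $\eta(t)$. By (7), therefore, $\|P^nM_{n'}V_p-S_\tau W_\sigma V_p\|_1=o(1)$. Hence
$$\|P^nV_p-S_\tau V_p\|_1=O(\sigma)+o(1).$$
As $\sigma$ is arbitrary, the claim holds for each fixed $p$. The expression in (10) is Lipschitz in $p$, uniformly over $T$ and the run. A finite net of $X$ thus gives the claim for the maximum. ∎

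*Proof of Theorem 1.1(2).* Let $\delta\in(0,1)$. Let $\tau\in(0,1)$ be a small constant, chosen below, and put $J=\lceil2/(\delta\tau)\rceil$.

**The final schedule.** For each thread with $\eta\le\min\{\delta,\tau/2\}$, let $m=\lfloor\tau/\eta\rfloor$, so that $\tau/2\le m\eta\le\tau$. Cut the thread into as many consecutive *pieces* of $Jm$ rounds as possible. Each piece, with step size $\eta$, is a $\delta$-regular thread. Make all remaining rounds singleton threads, on which we set $z^t=x^t$. By Proposition 4.4 there are $o(T)$ such rounds. So the new schedule is $\delta$-regular for large $T$, and it depends on neither the learner nor the run. The notation $S_\tau,W_\tau,e_\tau$ still refers to the old schedule.

**The learner moves slowly.** For $t$ in a piece, let $v(t)=\eta\sum_s|x^s-x^t|$, summed over the first $m$ predecessors of $t$ which exist. Taking $p=x^{S_\sigma t}$ in the definition of $e_\sigma$ gives
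$$|x^t-x^{S_\sigma t}|^2\le2\sigma d+2e_\sigma(t).$$
The $l$-th predecessor equals $S_\sigma t$ for all $\sigma\in[l\eta,(l+1)\eta)$. Integrating over $\sigma$,
$$v(t)+e_\tau(t)\le4\sqrt d\,\tau^{3/2}+e(t),\qquad\text{where }e(t)=e_\tau(t)+\int_0^{2\tau}\!\sqrt{2e_\sigma(t)}\,d\sigma. \tag{11}$$
By Lemma 5.1, Jensen's inequality and bounded convergence, $\|e\|_1=o(1)$ uniformly over runs.

**The starting point.** Split a piece into consecutive blocks $B_1,\dots,B_J$ of $m$ rounds. Choose $s^*\in B_1$ to minimise $\sum_{t\in B_1}|x^t-x^{s^*}|$. The minimum is at most the average over $s^*$, and hence at most $\frac4\tau\sum_{t\in B_1}v(t)$.

Let $z$ be projected gradient ascent along the piece, started at $x^{s^*}$. Put $E_l=\sum_{t\in B_l}|x^t-z^t|^2$. As $z$ moves by at most $\tau$ within a block, (11) gives
$$E_1=O\Big(m\sqrt\tau+\frac1\tau\sum_{t\in B_1}e(t)\Big).$$

**Comparison.** Let $t\in B_l$ with $l\ge2$, and let $s=S_\tau t\in B_{l-1}$. Below, $j$ ranges over the $m$ rounds of the piece in $[s,t)$. Non-expansiveness of the projection, and (10) with $p=z^s$, respectively give
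$$\tfrac12|z^t-x^t|^2\le\tfrac12|z^s-x^t|^2+\eta\sum_j\langle z^j-x^t,g^j\rangle+\tfrac12m\eta^2,$$
$$\tfrac12|x^t-z^s|^2\le\tfrac12|x^s-z^s|^2+\eta\sum_j\langle x^j-z^s,g^j\rangle+e_\tau(t).$$
The two sums add up to $\eta\sum_j\langle(z^j-z^s)+(x^j-x^t),g^j\rangle$, which is at most $\tau^2+v(t)$. Since $S_\tau$ maps $B_l$ bijectively to $B_{l-1}$, (11) yields
$$E_l\le E_{l-1}+O\Big(m\tau^{3/2}+\sum_{t\in B_l}e(t)\Big).$$
Summing over all blocks and pieces,
$$\frac1T\sum_t|x^t-z^t|^2=O\big(\sqrt\tau+J\tau^{3/2}\big)+O(J/\tau)\,\|e\|_1=O(\sqrt\tau/\delta)+o(1).$$
Choose $\tau$ so that the first term is at most $\delta^2/2$. For large $T$, the Cauchy–Schwarz inequality then gives $\frac1T\sum_t|x^t-z^t|\le\delta$. ∎

## 6 Consequences & the Necessity of the Assumptions

### 6.1 Regret against non-gradient fields

**Theorem 6.1.** *Suppose that, for horizons $T\to\infty$, two learners have aggregate regret at most $(\ln T)^{-C}$. Then for every Lipschitz tangent field $f$ on $X_1$,*
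$$\lim_{T\to\infty}\ \sup_{g_1}\ \frac1T\sum_{t=1}^T\langle f(x_1^t),g_1^t\rangle=\kappa(f).$$

*Proof.* By Theorem 1.1, the learner $\delta$-follows a $\delta$-regular schedule for some $\delta=\delta_T\to0$. We may thus replace $x_1$ by $z$ and consider a single regular thread, with $n$ rounds and step size $\eta$.

For the upper bound, the iterates trace a polygonal path of length at most $\eta n$. Closing it with one segment shows that the integral of $f$ along it is at most $\kappa(f)\eta n+O(1)$. By Lemma 2.1, the thread contributes at most
$$\kappa(f)n+O(1/\eta+\eta n)=(\kappa(f)+o(1))n.$$

For the lower bound, the starting point of the thread may depend on the gradients. We therefore choose gradients which work for every starting point. Let $p$ be a point of $X_1$ of maximal norm, so that $|z-p|^2\le2\langle p,p-z\rangle$ on $X_1$. A step with gradient $p/|p|$ satisfies
$$|z^+-p|^2\le(1-\eta/|p|)\,|z-p|^2+\eta^2.$$
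Reveal this gradient for $\lceil\delta^{-1/2}/\eta\rceil=o(n)$ rounds. Afterwards, $|z-p|=o(1)$.

Now fix a closed polygonal curve $\Gamma$. Let $\gamma$ be the unit speed path which goes straight from $p$ to $\Gamma$ and then circles $\Gamma$ forever. Reveal the gradients $(\gamma((l+1)\eta)-\gamma(l\eta))/\eta$ for $l=0,1,\dots$. Gradient ascent started at $p$ would visit exactly the points $\gamma(l\eta)$. By non-expansiveness, $z$ stays within $o(1)$ of them. The average regret on the thread is therefore $\oint_\Gamma f/\operatorname{length}(\Gamma)+o(1)$. Take the supremum over $\Gamma$. ∎

**Corollary 6.2.** *In the setting of Theorem 6.1, let $X_1$ be the simplex over at least three actions. For every pair of actions $a\ne a'$, the first learner's worst-case regret for replacing $a$ by $a'$ is at least $T/(6\sqrt2)-o(T)$.*

*Proof.* This is the regret against $f(x)=x(a)(e_{a'}-e_a)$. Take a third action $a''$. The integrals of $f$ along the sides of the triangle $e_a\to e_{a'}\to e_{a''}\to e_a$ are $1$, $0$ and $-1/2$. The triangle has length $3\sqrt2$. ∎

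**Remark.** Both uncoupledness and the joint nature of $h$ are essential. On a fixed convex body in $\mathbb R^D$, the tangent $1$-Lipschitz fields of norm at most $1$ have a $\delta$-net of log-cardinality $O(\delta^{-D})$ in the uniform norm. As in [Ahu24, Section 6.1], run exponential weights over this net and play a zero of the current mixture, which exists by Brouwer's theorem. With $\delta=T^{-1/(D+2)}$, the average regret against all these fields is $O(T^{-1/(D+2)})$. Run centrally on $X_1\times X_2$, this gives vanishing aggregate and internal regret. Run separately by each player, it gives vanishing internal regret together with the guarantee for every separable $h$.

### 6.2 Branching learners

**Proposition 6.3.** *For horizons $T=H4^H$, there is a learner on $[-1,1]$ such that two copies have aggregate regret $O(1/\ln T)$, but, for some $\delta>0$ and all large $H$, it $\delta$-follows no $\delta$-regular schedule.*

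*Proof.* Take a complete binary tree with levels $0,\dots,H-1$. List its nodes level by level, with siblings adjacent. In this order, give each node of level $l$ a block of $n_l=4^H/2^l$ consecutive rounds. In that block, the learner runs projected gradient ascent with step size $1/n_l$. The root starts at $0$, and every other node starts from the point reached after its parent's last update.

By Lemma 2.1, a node contributes at most $n_l\,(h(\text{end})-h(\text{start}))+O(1)$ to the total regret of two copies. Since $n_l=2n_{l+1}$, these terms telescope to $O(4^H)=O(T/\ln T)$.

Suppose that, along a subsequence, the learner $\delta$-follows $\delta$-regular schedules with $\delta\to0$. For a signal with $|\varphi|\le1/2$, reveal $g^t=\varphi(t)-x^t$. No projection occurs, and $x=R\varphi$, where the substochastic matrix $R$ performs exponential averaging along the path to the root.

Let $R'\varphi$ be obtained by the recursion $y^+=(1-\eta)y+\eta\varphi$ along each regular thread, started at $0$. Set it to $0$ on the other threads. On regular threads, the iterates $z$ of Definition 3 satisfy
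$$|z^+-y^+|\le(1-\eta)|z-y|+\eta|z-x|.$$
Summing along threads gives
$$\|R\varphi-R'\varphi\|_1=o(1),\quad\text{uniformly in }\varphi. \tag{12}$$

First let $\varphi=\pm1/2$ with independent signs on the threads. Then $\|R'\varphi-\varphi\|_1=o(1)$. Taking the expectation of $(\varphi,R\varphi)$ in (12) shows that $\mathbb E\,R(t,\mathcal C(t))=1-o(1)$. For $t$ outside the root, $R(t,\cdot)$ dominates $1/16$ times the uniform distribution on the parent block. So a random round and a random round of its parent block share a thread with probability $1-o(1)$. Hence, outside sibling pairs covering $o(T)$ rounds, a single thread contains a $1-o(1)$ fraction of both siblings.

Next let $\varphi=\pm1/2$ with independent signs on the nodes. As all functions in (12) are bounded, it also holds in $\|\cdot\|_2$. Averaging over the signs,
$$\mathbb E\sum_{\text{nodes }B}\big(R(t,B)-R'(t,B)\big)^2=o(1). \tag{13}$$
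Let $t$ lie in the middle third of a second child $B$, with first sibling $B'$. Such rounds form a fraction $1/6-o(1)$ of $[T]$. For large $H$, we have $R(t,B)\in[1/4,1/2]$ and $R(t,B')=0$.

For all but $o(T)$ of these rounds, the thread of $t$ is regular, with $i$ predecessors of $t$ in $B$ and $i'\ge i$ in $B'$. Then $R'(t,B)=1-(1-\eta)^i$, and
$$R'(t,B')=(1-\eta)^i\big(1-(1-\eta)^{i'}\big)\ge R'(t,B)\big(1-R'(t,B)\big).$$
So $R'(t,\cdot)$ cannot be close to $R(t,\cdot)$ on both $B$ and $B'$, which contradicts (13). ∎

## 7 Further Directions & Extensions

We have shown that, among deterministic uncoupled learners, the aggregate guarantee of [Ahu24] belongs only to gradient ascent and its interleavings. Three questions remain open.

**The exact rate.** Our constant $C$ is large, whereas Proposition 6.3 only rules out the rate $O(1/\ln T)$. Branching is the only obstruction we know.

> *Does aggregate regret $o(1/\ln T)$ suffice in Theorem 1.1? Does $o(1)$ suffice in Theorem 6.1?*

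**Randomised learners.** Our learners may play mixed strategies, but must compute them deterministically. The probes we use depend on the learner, and so would depend on its random seed.

> *Can private randomness, hidden from an adaptive adversary, give the aggregate guarantee in a different way?*

**Self-play.** Our hypothesis concerns adversarial gradients. In a fixed game, players can signal to each other through their actions, and the probes are unavailable.

> *Under which restrictions on signalling does the self-play guarantee of [Ahu24] also characterise gradient ascent?*
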